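# How should an encroaching supplier treat many manufacturers? An exact Stackelberg solution and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wadhwa and Kavitha solved the Stackelberg game between a supplier with an in-house production unit and one out-house manufacturer. We solve it for any number $n$ of competing out-house manufacturers and any substitution matrix. The supplier quotes individual wholesale prices, the followers play the pure equilibrium it prefers, and each unit is assumed viable on its own customer base. The optimum is the best of a finite list of candidates, each found by linear algebra. Among manufacturers that differ only in production cost, the cheapest earn a profit, the next break even, and the rest are eliminated. The list is polynomial when there are boundedly many such classes. In general the problem is NP-hard, even with uniform substitution and even if every unit must operate. Profit before fixed costs admits a fully polynomial approximation scheme when substitution has product form. For arbitrary substitution it admits no polynomial-time approximation scheme unless P = NP.

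## I. Introduction

A supplier that runs its own production unit competes with the firms that buy its material. Wadhwa and Kavitha [1] modelled this situation with loyal customer bases, price ceilings and operating costs. Their main result [1, Theorem 2] expresses the supplier's best utility under co-existence as the largest of four values. These correspond to both units being profitable, the rival operating at par (zero profit), the in-house unit operating at a loss, and the in-house unit quoting its maximum price. Their later paper [2] adds the options of closing either unit.

Both papers have a single out-house manufacturer. With several, the followers play a game among themselves, and the regime imposed on one changes the regimes available for the others. We extend the theorem to this setting. We assume individual wholesale prices, leader-preferred pure equilibria, and the viability condition **A** below. For $n=1$ and positive operating costs, **A** is weaker than assumption A.1 of [1], [2]. Their assumption A.2 is not needed.

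Our findings are as follows.

1. For every $n$ and every substitution matrix, the optimum is the best of an explicit list of candidates, with or without closures (Theorem 1). If the out-house manufacturers differ only in production cost, $3(3n+1)$ candidates suffice for co-existence and $O(n^2)$ for the full problem.
2. Suppose substitution has product form. Then $O(n^2)$ candidates suffice for co-existence among arbitrary manufacturers, provided none of them can reach its ceiling. Without that proviso, profit before fixed costs has a fully polynomial approximation scheme (Theorem 2).
3. Unless P = NP, no list computable in polynomial time works for all markets, even with uniform substitution, and the approximation scheme does not extend to arbitrary matrices (Theorem 3).

*Literature Survey.* The closest works are [1] and [2]. Besides the closure options, [2] introduces a separate fallback rate for the customers of a closed unit. It identifies the best regime for low and for high substitutability, and gives a numerical procedure in between. Earlier work on encroachment includes Arya, Mittendorf and Sappington [3]. Liu, Guan and Wang [4] study how the number of retailers affects who gains from it. Federgruen and Hu [5] survey competition in multi-echelon systems.

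We use several standard tools: monotone fixed-point iteration [6], the face argument for quadratic programs [7], and profit rounding for knapsack problems [8]. Reductions from vertex cover to pricing problems appear in [9].

## II. Problem statement

The supplier and its in-house unit $0$ form the leading coalition. The out-house manufacturers $1,\dots,n$ are the followers. Unit $k$ has market potential $d_k>0$, price sensitivity $\alpha_k>0$, production cost $C_k\ge0$ and operating cost $O_k\ge 0$, with $O_k>0$ for $k\ge1$. The supplier has procurement cost $C_S\ge0$ and operating cost $O_S\ge0$. Put
$$\kappa_k=\alpha_k(C_k+C_S),\qquad s_k=\sqrt{\alpha_kO_k},\qquad O=O_S+O_0 .$$

Each unit is either closed or open at a price $p_k$. We use the scaled price $x_k=\alpha_kp_k\in[0,\bar x_k]$, where $\bar x_k\ge d_k$ is a given ceiling. For a closed unit we set $x_k=d_k$.

**Market Response.** Define
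$$y_k=\sum_{l\text{ open}}\varepsilon_{lk}x_l+\sum_{l\text{ closed}}r_{lk}d_l,\qquad N_k=d_k+y_k-x_k. \tag{1}$$
An open unit sells $D_k=N_k^+$, and a closed unit sells $D_k=0$. The substitution rates $\varepsilon_{lk}$ and fallback rates $r_{lk}$ are nonnegative and vanish for $l=k$. We require $\sum_k\varepsilon_{lk}\le1$.

The *standard model* has $r_{lk}=\varepsilon_{lk}$ and $\bar x_k=d_k+\sum_l\varepsilon_{lk}d_l$. With $n=1$ and $\varepsilon_{01}=\varepsilon_{10}=\varepsilon$, it is the model of [1].

**Utilities.** The coalition chooses the action of unit $0$ and wholesale prices $q_1,\dots,q_n\ge0$. The followers then act simultaneously. Follower $k$ earns $D_k(p_k-q_k-C_k)-O_k$ if open and $0$ if closed. The coalition earns
$$U=D_0(p_0-C_0-C_S)+\sum_{k\ge1}D_k(q_k-C_S)-O+\omega\,\mathbf 1\{0\text{ closed}\},$$
where $\omega\in[0,O_0]$ is the cost saved by closing unit $0$.

An *outcome* is an action of the coalition together with a pure Nash equilibrium of the followers. Let $U^*$ be the supremum of $U$ over outcomes. Let $U^*_{co}$ be the supremum over outcomes with every unit open. If the coalition may also withdraw entirely, its value is $\max\{U^*,0\}$.

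Throughout we assume:

**A.** $d_0>\kappa_0$, and $d_k\ge\kappa_k+2s_k$ for $k\ge1$.

In statements about running time the data are rational, with $s_k$ given in place of $O_k$ for $k\ge1$.

### A. Preliminary analysis and discussions

**Best responses.** We first replace wholesale prices by the retail prices they induce. A *plan* is a set of open units with prices in $[0,\bar x_k]$, such that $N_k\ge s_k$ for each open follower. Its value is $G=\sum_{k\ge0}R_k$, where open units have
$$R_0=\frac{N_0^+(x_0-\kappa_0)}{\alpha_0},\qquad 
\alpha_kR_k=\begin{cases}N_k(x_k-\kappa_k)-N_k^2,&x_k<\bar x_k,\\ N_k(x_k-\kappa_k)-s_k^2,&x_k=\bar x_k\end{cases}\quad(k\ge1). \tag{2}$$
Closed units have $R_0=\omega$ and $R_k=0$ for $k\ge1$.

**Lemma 1.** (a) Every outcome gives a plan with $U\le G-O$.

(b) Every plan with $R_1,\dots,R_n\ge0$ arises from an outcome with $U=G-O$, in which open followers pay $q_k=C_S+R_k/D_k$. An open follower then earns $(N_k^2-s_k^2)/\alpha_k$ below its ceiling and $0$ at its ceiling. For this action of the coalition, no other equilibrium has the same open set.

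All proofs are in Appendix A.

**Choices of the coalition.** A *floor* is a number $\delta\ge s_k$ for a follower, or $\delta\in[-\infty,\infty)$ for unit $0$. At inflow $y$, a unit with floor $\delta$ quotes the highest price that keeps $N_k\ge\delta$. Define
$$\pi_k(\delta,y)=\min\{\bar x_k,\,d_k+y-\delta\},\qquad 
\rho_k(\delta,y)=\frac{(d_k+y-\pi_k)^+(\pi_k-\kappa_k)-\delta^2}{\alpha_k}, \tag{3}$$
with $\delta^2$ omitted for $k=0$. Both functions are continuous and nondecreasing in $y$. Indeed, below the ceiling only the price grows. At the ceiling only sales grow, and $\bar x_k>\kappa_k$.

The *own floor* of an open unit in a plan is $N_k$ if $x_k<\bar x_k$. At the ceiling it is $s_k$ for a follower and $-\infty$ for unit $0$. With these floors, $\pi_k=x_k$ and $\rho_k=R_k$.

**Lemma 2.** Fix the open set and a floor $\delta_k$ for each open unit. Suppose $0\le x_k^\circ\le\pi_k(\delta_k,y_k(x^\circ))$ for all open $k$. Then there is a plan $x\ge x^\circ$ with the same open set such that, for all open $k$,
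$$x_k=\pi_k(\delta_k,y_k(x)),\qquad R_k(x)\ge\rho_k(\delta_k,y_k(x^\circ)).$$

**Lemma 3.** The maximum of $G$ is attained, both over all plans and over plans with every unit open. It is at least $(d_0-\kappa_0)^2/(4\alpha_0)$. Every optimal plan of either problem satisfies:

- (i) $R_k\ge0$ for all $k$;
- (ii) $x_0\ge(d_0+\kappa_0)/2$;
- (iii) $y_k<s_k$ for every closed follower $k$ that has $r_{kl}\le\varepsilon_{kl}$ for all $l$.

By Lemmas 1 and 3, $U^*$ and $U^*_{co}$ are attained, and each equals the corresponding maximum of $G$ minus $O$.

## III. Co-existence and closure

### A. Regimes and candidates

We label the regimes of each unit as follows.

| Unit | Label | Regime | Conditions |
|---|---|---|---|
| follower | B | profitable | $x_k<\bar x_k,\ N_k>s_k$ |
| follower | P | at par, below the ceiling | $x_k<\bar x_k,\ N_k=s_k$ |
| follower | M | at par, at the ceiling | $x_k=\bar x_k,\ N_k>s_k$ |
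| follower | K | at par, at the corner | $x_k=\bar x_k,\ N_k=s_k$ |
| in-house | B | selling below the ceiling | $x_0<\bar x_0,\ N_0>0$ |
| in-house | M | selling at maximum price | $x_0=\bar x_0,\ N_0>0$ |
| in-house | L | open with no sales | $x_0=\bar x_0,\ N_0\le0$ |
| any | E | closed | $x_k=d_k$ |

A *pattern* $\sigma$ gives each unit a label. It fixes the open set, so each $N_k$ is affine in $x$. Let $A_\sigma$ be the affine space defined by the equalities in the table. Let $Q_\sigma$ be the quadratic obtained from $G$ by using the branch of (2) that each label indicates. Here $N_0^+$ is read as $N_0$ for B and M, and as $0$ for L.

If $Q_\sigma$ has a unique maximizer $x^\sigma$ on $A_\sigma$, and $x^\sigma$ is a plan, put $V_\sigma=G(x^\sigma)-O$. Otherwise put $V_\sigma=-\infty$. Computing this *candidate* takes one definiteness test and one linear system.

### B. The optimal choice

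Two followers are in the same *class* if they have the same $d_k,\alpha_k,O_k,\bar x_k$ and exchanging their indices preserves both rate matrices. Their production costs may differ. Let the classes have sizes $n_1,\dots,n_T$, and list each class by nondecreasing production cost.

A pattern is *admissible* if the labels in every class read
$$\mathrm B\cdots\mathrm B\ \ Z\cdots Z\ \ \mathrm E\cdots\mathrm E$$
for a single $Z\in\{\mathrm P,\mathrm M,\mathrm K\}$, which may depend on the class. Any block may be empty.

**Theorem 1.** Assume **A**. Then
$$U^*=\max_{\sigma\text{ admissible}}V_\sigma,\qquad U^*_{co}=\max_{\sigma\text{ admissible, without E}}V_\sigma .$$
The numbers of patterns in these two maxima are
$$4\prod_{t=1}^T\frac{(n_t+1)(3n_t+2)}2\qquad\text{and}\qquad 3\prod_{t=1}^T(3n_t+1).$$
A maximizing $x^\sigma$, with the wholesale prices of Lemma 1, gives an optimal outcome. For fixed $T$, both problems are therefore solvable exactly in polynomial time.

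**Remarks.** (a) For $n=1$, write the in-house label first. The co-existence patterns fall into the four regimes of [1, Theorem 2]:

- (B, B) gives the stationary pair $(p^*_{co},q^*_{co})$;
- (M, B) is operation at maximum price;
- (L, B) is in-house operation at a loss;
- the follower labels P, M and K give operation at par.

The four-regime description thus holds under **A** alone.

(b) The theorem needs no concavity. By (2), the objective can jump upward when a follower reaches its ceiling.

(c) If every class is a single manufacturer, the lists are exponential in $n$. The next section examines when this can be avoided.

## IV. Comparison Analysis

We now ask how hard it is to compare regimes when all the manufacturers differ. Say that the rates have *product form* if
$$\varepsilon_{lk}=u_lv_k,\qquad r_{lk}=u'_lv_k\qquad(l\ne k)$$
for given nonnegative vectors $u,u',v$. This covers uniform rates and every market with $n=1$.

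A follower can be open at its ceiling under co-existence only if
$$d_k+\sum_l\varepsilon_{lk}\bar x_l-\bar x_k\ge s_k .$$
Let $J$ be the number of followers that satisfy this inequality.

**Theorem 2.** Assume **A** and product form.

(i) $U^*_{co}$ is the largest of at most $3^{J+1}(2n^2+1)$ candidates $V_\sigma$. They can be listed and evaluated in time $3^J$ times a polynomial in the input size.

(ii) For any $J$ and any rational $\eta\in(0,1)$, an outcome with $U+O\ge(1-\eta)(U^*+O)$ can be found in time polynomial in the input size and $1/\eta$. The same holds for co-existence.

The exponential dependence on $J$ in (i) cannot be made polynomial, and the full problem in (ii) needs a restriction on the rates, unless P = NP.

**Theorem 3.** Consider the standard model under **A**, with $O=0$.

(i) Fix any rational $\varepsilon\in(0,1/4]$, and let $\varepsilon_{lk}=\varepsilon/n$ for all $l\neq k$. Deciding whether $U^*$ is at least a given rational is NP-complete. The same holds for $U^*_{co}$.

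(ii) For arbitrary substitution matrices there is $\eta>0$ such that, unless P = NP, no polynomial-time algorithm always finds an outcome with $U\ge(1-\eta)U^*$.

The proof of (i) also shows that the optimum need not be symmetric.

**Corollary 1.** There is a standard market with uniform rates, satisfying **A**, in which two identical manufacturers are treated differently in every optimal outcome. One earns a positive profit and the other operates at par.

## V. Conclusions

The finite description of the encroaching supplier's optimum extends to any number of manufacturers. Within a class, two cut points in the cost order separate the profitable, break-even and eliminated firms. Across many classes, choosing which firms to push to their ceilings is NP-hard. A common wholesale price, and equilibrium selection against the supplier, are not treated here.

## Appendix A

### Proof of Lemma 1

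(a) Put $\gamma_k=\alpha_k(q_k+C_k)\ge0$ and $m_k=x_k-\gamma_k$. An open follower earns $(N_k^+m_k-s_k^2)/\alpha_k\ge0$. Hence $N_k$, $m_k$ and $x_k$ are positive. Its first-order condition gives $m_k=N_k$ below the ceiling and $m_k\le N_k$ at the ceiling. Thus $N_k^2\ge N_km_k\ge s_k^2$, and we have a plan.

The coalition receives $N_k(x_k-\kappa_k-m_k)/\alpha_k$ from this follower. By (2), this is at most $R_k$.

(b) The stated $q_k$ is nonnegative. It gives $m_k=N_k$ below the ceiling and $m_k=s_k^2/N_k\le N_k$ at the ceiling. So $x_k$ maximizes the concave function $(d_k+y_k-x)(x-\gamma_k)$ on $[0,\bar x_k]$, with value at least $s_k^2$. Prices with zero sales, and closure, are no better. The stated profits follow.

Quote $q_k=\bar x_k/\alpha_k$ to each closed follower, so that opening would cause a loss.

Finally, in every equilibrium the open followers satisfy
$$x_k=\min\{\bar x_k,(d_k+y_k+\gamma_k)/2\},$$
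which is the best response used in [1]. For a fixed open set this map is a $\tfrac12$-contraction in $\ell_1$, because $\sum_k\varepsilon_{lk}\le1$. Its fixed point is unique. □

### Proof of Lemma 2

Starting from $x^\circ$, iterate $x_k\mapsto\pi_k(\delta_k,y_k(x))$ on the open units. The iterates are nondecreasing and bounded, so they converge to a fixed point $x\ge x^\circ$. There $N_k\ge\delta_k$, so $x$ is a plan.

Below the ceiling $N_k=\delta_k$, and $R_k=\rho_k(\delta_k,y_k(x))$. At the ceiling $R_k\ge\rho_k(\delta_k,y_k(x))$, since $\delta_k\ge s_k$ for followers. Monotonicity of $\rho_k$ in $y$ completes the proof. □

### Proof of Lemma 3

Apply Lemma 2 with all units open, $x^\circ=0$, $\delta_0=(d_0-\kappa_0)/2$ and $\delta_k=s_k$. By **A**,
$$\rho_k(s_k,0)=s_k(d_k-\kappa_k-2s_k)/\alpha_k\ge0\qquad(k\ge1).$$
We obtain a plan with $G\ge\rho_0(\delta_0,0)=(d_0-\kappa_0)^2/(4\alpha_0)$.

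For each open set the plans form a compact set. On it $G$ is upper semicontinuous, since $N_k\ge s_k$. So the maxima exist.

In an optimal plan, no open unit has a floor $\delta$ with $\pi_k(\delta,y_k)\ge x_k$ and $\rho_k(\delta,y_k)>R_k$. Otherwise Lemma 2, with own floors for the other units, would increase $G$.

For an open follower, $\delta=s_k$ gives $\pi_k\ge x_k$ and $\rho_k\ge\rho_k(s_k,0)\ge0$. This proves (i) for $k\ge1$.

Suppose $x_0<x':=(d_0+\kappa_0)/2$. Then unit $0$ is open, and we take the floor with $\pi_0=x'$. The function $(d_0+y_0-x)(x-\kappa_0)$ is strictly increasing for $x\le x'$, and sales are positive there. So $\rho_0>R_0$, a contradiction. This proves (ii), and hence $R_0\ge0$.

For (iii), suppose $y_k\ge s_k$. Open unit $k$ at $x^\circ_k=d_k$ with floor $s_k$. No inflow decreases. Also $\pi_k\ge d_k$, and
$$\rho_k\ge s_k(d_k-\kappa_k-s_k)/\alpha_k>0 .$$
Lemma 2 again increases $G$, a contradiction. □

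### Proof of Theorem 1

Each finite $V_\sigma$ comes from a plan, so it is at most the optimum. For the converse, choose an optimal plan $x^*$ whose price vector is lexicographically largest. It exists because the optimal price vectors form a compact set. The following steps apply to both problems.

*Step 1: $x^*$ has a pattern.* The only case missing from the table is an open in-house unit with $x_0^*<\bar x_0$ and $N_0\le0$. In that case give it the floor $-\infty$, for which $\rho_0\ge0=R_0$. Lemma 2 gives an optimal plan with in-house price $\bar x_0$ and no price lowered. This contradicts the choice of $x^*$. Let $\sigma$ be the pattern of $x^*$.

*Step 2: $x^*=x^\sigma$.* All prices are positive by Lemma 3(i)–(ii). Hence every point of $A_\sigma$ near $x^*$ is a plan, and the strict inequalities of the table persist. At these points $G\ge Q_\sigma$, with equality at $x^*$. For label L this uses $R_0\ge0$.

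So $x^*$ is a local maximizer of the quadratic $Q_\sigma$ on $A_\sigma$, and therefore a global one. If it were not unique, $Q_\sigma$ would be constant on a line through $x^*$. Nearby points on both sides of $x^*$ would be optimal plans, and one side would be lexicographically larger. Thus $V_\sigma$ equals the optimum.

*Step 3: $\sigma$ can be taken admissible.* Let $k,l$ be in one class. Exchanging their actions gives a plan in which their sales are exchanged and all other sales are unchanged. This changes $G$ by $(C_k-C_l)(D_k-D_l)$. By optimality, $C_k<C_l$ implies $D_k\ge D_l$.

If both units are open, (1) gives
$$N_l-N_k=(1+\varepsilon_{kl})(x_k-x_l).$$
Suppose the class has an open unit at the ceiling. Then all such units have equal sales, so they share the label M or the label K. Every other open unit of the class sells strictly more and has label B. If the class has no open unit at the ceiling, its open units have labels B and P.

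In both cases the class uses at most one label $Z\in\{\mathrm P,\mathrm M,\mathrm K\}$, and sales strictly decrease from B to $Z$ to E. The labels are therefore in admissible order, up to permuting units of equal cost. Such a permutation is a symmetry of the problem and preserves $V_\sigma$.

*Step 4: counting.* A class of size $n_t$ has $n_t+1$ label sequences without $Z$ and $3n_t(n_t+1)/2$ with $Z$. Of all these, $3n_t+1$ avoid E. The in-house unit has four labels, or three without E. □

### Proof of Theorem 2

Put
$$X=\sum_{l\text{ open}}u_lx_l+\sum_{l\text{ closed}}u'_ld_l,\qquad g_k=1+u_kv_k .$$
Then $N_k=d_k+v_kX-g_kx_k$ for every open unit.

**(i)** Take the optimal co-existence plan from Steps 1–2 above. Vary only the prices of followers labelled B or P, keeping $X$ fixed and $N_k\ge s_k$. The other units are unaffected.

The constraints are linear, so there is a multiplier $\lambda$ such that $\partial R_k/\partial x_k+\lambda u_k$ is zero for label B and nonnegative for label P. At fixed $X$,
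$$\alpha_k\,\partial R_k/\partial x_k=2(1+g_k)N_k-d_k-v_kX+g_k\kappa_k .$$
Hence a follower below its ceiling has label B exactly when
$$d_k+v_kX-g_k\kappa_k-2(1+g_k)s_k-\alpha_ku_k\lambda>0 .$$

These are $n$ affine functions of $(X,\lambda)$. Their sign vectors correspond to faces of a line arrangement in the plane. There are at most $2n^2+1$ of them, and they can be listed in polynomial time.

The pattern is determined by a sign vector, the in-house label, and a choice among M, K and "below the ceiling" for each of the $J$ followers. This gives the stated count.

**(ii)** An *option* for a unit is a floor or, in the full problem, closure. For unit $0$ we use only floors that are positive or $-\infty$. For a floor $\delta$ define
$$\xi_k(\delta,X)=\min\Big\{\bar x_k,\frac{d_k+v_kX-\delta}{g_k}\Big\},\qquad
\varphi_k(\delta,X)=\frac{(d_k+v_kX-g_k\xi_k)^+(\xi_k-\kappa_k)-\delta^2}{\alpha_k}, \tag{4}$$
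again omitting $\delta^2$ for $k=0$. This option *contributes* $u_k\xi_k$. Closure contributes $u_k'd_k$ and has $\varphi_k=0$, or $\varphi_0=\omega$ for unit $0$.

As in (3), $\xi_k$ and $\varphi_k$ are continuous, nondecreasing and piecewise linear in $X$. In a plan, own floors give $\xi_k=x_k$ and $\varphi_k=R_k$.

For fixed options, let $\Psi(X)$ be the total contribution minus $X$. We need two facts.

*Fact 1: $\Psi$ is nonincreasing.* Let $\bar v=\sum_kv_k$. The case $\bar v=0$ is trivial. Otherwise the condition $u_k(\bar v-v_k)\le1$ gives $u_kv_k/g_k\le v_k/\bar v$. So the total contribution has slope at most $1$.

*Fact 2: if $\Psi(X)\ge0$ and all $\varphi_k\ge0$ at $X$, we can compute an outcome with $U+O\ge\sum_k\varphi_k$.* The contributions are bounded above, so $\Psi$ has a root $X'\ge X$, found by scanning its linear pieces. Give each open unit the price $\xi_k(\delta_k,X')$. It is at least $\kappa_k$, either because it is the ceiling or because sales are positive and $\varphi_k\ge0$. These prices form a plan with $R_k\ge\varphi_k(\delta_k,X')\ge\varphi_k(\delta_k,X)\ge0$. Now apply Lemma 1(b).

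*Rounding the floors.* Let $G^*$ be the optimal value, and put $z_k=d_k+\sum_l(\varepsilon_{lk}\bar x_l+r_{lk}d_l)$. Then
$$\frac{(d_0-\kappa_0)^2}{4\alpha_0}\le G^*\le\omega+\sum_k\frac{z_k^2}{\alpha_k}.$$
By trying polynomially many values, we may assume we have $\Gamma$ with $\Gamma\le G^*\le2\Gamma$. Put $\tau=\eta\Gamma/(n+2)$.

Allow follower $k$ the floors $s_k(1+\eta)^j\le z_k$, for $j=0,1,\dots$. Allow unit $0$ the floor $-\infty$ and the floors $(\alpha_0\tau/\bar x_0)(1+\eta)^j\le z_0$. There are polynomially many options.

Take an optimal plan with aggregate $X^*$, keep its closures, and round each own floor down to an allowed one. At $X^*$ no price falls, so $\Psi(X^*)\ge0$.

For a follower below its ceiling, with old floor $\delta^*$ and new floor $\delta$,
$$\alpha_k\varphi_k\ge\delta(\xi_k-\kappa_k-\delta)\ge\delta(x_k-\kappa_k-\delta^*)\ge\frac{\alpha_kR_k}{1+\eta}\ge0 .$$
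The same bound holds for unit $0$, with the subtracted floors omitted, unless a finite floor is rounded to $-\infty$. In that case $R_0\le\tau$ and $\varphi_0\ge0$. Closed units and units at the ceiling are unchanged. Thus at $X^*$ all $\varphi_k\ge0$ and
$$\sum_k\varphi_k\ge G^*/(1+\eta)-\tau .$$

*Locating $X$.* Let $h_k=\lfloor\varphi_k/\tau\rfloor$ at $X^*$. By Fact 2, $h_k\le\bar h:=\lfloor2\Gamma/\tau\rfloor$.

For each unit, option and $h\in\{0,\dots,\bar h\}$, compute the least $X\ge0$ with $\varphi_k\ge h\tau$, if one exists. This gives a set $\mathcal X$ of polynomial size. Let $X^\circ\in\mathcal X$ be the largest of the thresholds belonging to the rounded options and the levels $h_k$. Then $X^\circ\le X^*$, so $\Psi(X^\circ)\ge0$ by Fact 1. Also $\varphi_k\ge h_k\tau$ at $X^\circ$.

*The algorithm.* For each $X\in\mathcal X$, discard the options with $\varphi_k<0$. For every integer $h\le(n+1)\bar h$, maximize the total contribution subject to
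$$\sum_k\min\{\bar h,\lfloor\varphi_k/\tau\rfloor\}=h .$$
Dynamic programming over the units does this in polynomial time. Whenever the maximum is at least $X$, apply Fact 2. Return the best outcome found.

The run at $X^\circ$ with $h=\sum_kh_k$ gives
$$U+O\ge\tau\sum_kh_k\ge\frac{G^*}{1+\eta}-(n+2)\tau\ge(1-2\eta)G^* .$$
Replacing $\eta$ by $\eta/2$ completes the proof. □

### Proof of Theorem 3(i) and Corollary 1

By Theorem 1 a pattern is a certificate, so both problems are in NP. We reduce from Partition, which is NP-complete [10]. Given positive integers $w_1,\dots,w_\nu$ with sum $W$, it asks whether some subset has sum $W/2$.

*Construction.* Put
$$n=\max\{20\nu,\lceil100/\varepsilon\rceil\},\qquad\beta=\varepsilon/n,\qquad g=1+\beta .$$
There are $\nu$ *item* followers with $d_k=w_k/(8W)$, and $n-\nu$ *helper* followers with $d_k=1/(8(n-\nu))$. Set $d_0=3/4$. The potentials sum to $1$, so $\bar x_k=(1-\beta)d_k+\beta$.

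We use (4) with $u_k=u'_k=1$ and $v_k=\beta$. Then $X=\sum_kx_k\in[0,1+\varepsilon]$ and
$$N_k=\beta^2d_k+\beta(X-g)+g(\bar x_k-x_k). \tag{5}$$

Set $C_S=O=0$, and $C_k=0$ for followers. For helpers put $s_k=\beta^2d_k$ and $\alpha_k=10\bar x_k$. For items put
$$s_k=\frac{\beta^2d_k}{2g+1},\qquad\alpha_k=g\bar x_k-(8g^2+8g+1)s_k .$$
Here $(8g^2+8g+1)s_k\le(4g+2)\beta^2/8\le\beta^2\le\beta\bar x_k$, so $\alpha_k\ge\bar x_k$.

Let $\bar s=\sum_{\text{items}}s_k\le\beta^2$ and $c=1-\varepsilon/2$. For the in-house unit define
$$\hat x=g-\sum_{k\ge1}\bar x_k+\bar s=\tfrac34-\varepsilon+\tfrac54\beta+\bar s,\qquad
\hat D=d_0+\beta g-g\hat x=\tfrac34\beta^2+g(\varepsilon-\beta-\bar s),$$
$$\alpha_0=\frac{\beta\hat D}{gc-\beta},\qquad\kappa_0=\hat x-\frac{c\alpha_0}\beta,\qquad C_0=\frac{\kappa_0}{\alpha_0}.$$
Since $n\ge400$, we have $0.99\varepsilon\le\hat D\le\varepsilon$ and $0.99c\le gc-\beta\le1$. Hence $0<\kappa_0<\hat x<d_0$. Also $d_k\ge2s_k$ for all followers, so **A** holds. All data have polynomial size.

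We now bound each unit's term in the identity
$$G=\sum_k(R_k+x_k)-X .$$

*The in-house unit.* Let
$$H_0(X)=\max_{x\in\mathbb R}\ \big\{(d_0+\beta X-gx)(x-\kappa_0)/\alpha_0+x\big\}.$$
Our definitions give $g(\hat x-\kappa_0)=\hat D+\alpha_0$. So the unique maximizer is $\hat x+\beta(X-g)/(2g)$, and
$$H_0'(X)=c+\frac{\beta^2(X-g)}{2g\alpha_0}.$$
Since $\beta^2/\alpha_0\le1/(0.99n)$, we have $|H_0'-c|\le\varepsilon/100$ on $[0,1+\varepsilon]$.

Also $H_0(g)\ge c\hat D/\beta>300$, so $H_0>1$ on this interval. If unit $0$ is closed or has no sales, then $R_0+x_0\le1$. Thus every plan has $R_0+x_0\le H_0(X)$. At $X=g$, equality requires $x_0=\hat x$.

*Items.* Write $\ell_k=\varphi_k+\xi_k$ and $e=\bar x_k-\xi_k$. Put
$$H_k=\big((2g+1)s_k\bar x_k-s_k^2\big)/\alpha_k+\bar x_k .$$
At $X=g$, (5) gives sales $(2g+1)s_k+ge$. If $e=0$, then $\ell_k\le H_k$, with equality for $\delta=s_k$. If $e>0$, the floor equals the sales, and expansion gives
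$$\ell_k(\delta,g)=H_k-g(g+1)(e-2s_k)^2/\alpha_k. \tag{6}$$

For $\delta\in[s_k,\bar x_k]$, the slope of $\ell_k$ in $X$ is $\beta(1+\delta/\alpha_k)/g$ or $\beta\bar x_k/\alpha_k$. Both lie in $[0,2\beta]$. Therefore
$$\ell_k(\delta,X)\le H_k+2\beta(X-g)^+ .$$

*Helpers.* Put $H_k=(s_k\bar x_k-s_k^2)/\alpha_k+\bar x_k$. For $X\ge g$, use (5), $\xi_k\le\bar x_k$ and $\delta\ge s_k$ to get
$$\ell_k(\delta,X)\le H_k+\beta(X-g)/10-(1-g/10)e. \tag{7}$$
For $X<g$, (5) shows that $\xi_k<\bar x_k$ for every floor. So $\ell_k$ has slope at least $\beta/g$ there, and
$$\ell_k(\delta,X)\le H_k-(\beta/g)(g-X).$$

*Adding the bounds.* Let $\Lambda=H_0(g)+\sum_{k\ge1}H_k-g$, and take an optimal plan of either problem. By Lemma 3(ii), $y_k\ge3\beta/8>s_k$ for each follower. So all followers are open, by Lemma 3(iii). Their own floors lie in $[s_k,\bar x_k]$, by Lemma 3(i).

Recall that $\nu\beta\le\varepsilon/20$. If $X>g$, the bounds give
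$$G-\Lambda\le(X-g)\,\varepsilon\,(-0.5+0.01+0.1+0.1)<0 .$$
If $X<g$, they give
$$G-\Lambda\le-(g-X)\,\varepsilon\,(-0.5-0.01+0.95/g)<0 .$$

If $X=g$, then $G\le\Lambda$. By (6) and (7), equality forces $x_0=\hat x$, every helper at its ceiling, and every item at $\bar x_k$ or $\bar x_k-2s_k$. Let $I$ be the set of items at the lower price. The equation $X=g$ becomes $2\sum_{k\in I}s_k=\bar s$, that is, $\sum_{k\in I}w_k=W/2$.

Conversely, given such a set $I$, these prices have $X=g$. By (5) they form a plan with every unit open, and its value is $\Lambda$. So each of $U^*\ge\Lambda$ and $U^*_{co}\ge\Lambda$ is equivalent to the existence of a partition.

For Corollary 1 take $\nu=2$ and $w_1=w_2=1$. The two items are identical, and every optimal plan puts exactly one of them in $I$. That item sells $(4g+1)s_k>s_k$ below its ceiling, so it earns a profit. The other is at its ceiling. An optimal outcome has $U=G$, so the proof of Lemma 1(a) shows that this item earns zero. □

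### Proof of Theorem 3(ii)

For some constant greater than $1$, it is NP-hard to approximate minimum vertex cover within that factor on graphs of maximum degree three [11]. Take such a graph without isolated vertices. Let it have $\nu$ vertices, $\mu$ edges and minimum cover size $\mathrm{vc}$.

*Construction.* Set all production and procurement costs, and $O$, to zero. The in-house unit has $d_0=9\mu$ and $\alpha_0=10\mu$. Each vertex is a follower with $(d,s,\alpha)=(9,3,9)$. Each edge $e$ gives three followers $e',e'',e$ with $(d,s,\alpha)=(3,1,300\mu)$.

The only nonzero rates are $1$ along $e'\to e''\to e\to0$, and $1/3$ from each vertex to each incident edge unit $e$. Row sums are at most $1$, and **A** holds. The ceilings of a vertex, $e'$, $e''$, $e$ and unit $0$ are $9$, $3$, $6$, $12$ and $12\mu$.

*Upper bound.* In any plan, let $F$ be the set of closed vertices, and suppose $F$ covers $\chi$ edges. An open vertex has $x\le6$ and $R=N(9-2N)/9\le1$, because $N\ge3$. Along each edge chain we get successively
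$$x_{e'}\le3,\qquad x_{e''}\le5,\qquad x_e\le11+\mathbf 1\{F\text{ covers }e\}.$$
Therefore
$$R_0\le\frac{(20\mu+\chi)^2}{40\mu}\le\frac{441\mu}{40}-(\mu-\chi).$$

Each of the $3\mu$ edge followers has $d+y\le14$, so $R\le49/(300\mu)$. Together they contribute less than $1/2$. With $\Phi=441\mu/40+\nu$, we obtain
$$G\le\Phi-(|F|+\mu-\chi)+\tfrac12. \tag{8}$$
Adding one endpoint of each uncovered edge to $F$ gives a cover of size at most $|F|+\mu-\chi$.

*Lower bound.* Close a minimum cover and every $e'$. Price the other vertices at $6$, each $e''$ at $5$, each $e$ at $12$, and unit $0$ at $21\mu/2$. This is a plan with $G\ge\Phi-\mathrm{vc}$. Hence
$$\Phi-\mathrm{vc}\le U^*\le\Phi+\tfrac12\le14\mu\le42\,\mathrm{vc}.$$

By (8) and Lemma 1(a), an outcome with $U\ge(1-\eta)U^*$ yields a cover of size at most $(1+42\eta)\mathrm{vc}+\tfrac12$. This is at most $(1+43\eta)\mathrm{vc}$ when $\mathrm{vc}\ge1/(2\eta)$. The remaining graphs have bounded size and can be solved exactly. For small $\eta$ this contradicts [11], unless P = NP. □
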